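# On the memory of the nonmonotone linesearch for infinite-dimensional nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the memory $m$ of the max-type nonmonotone linesearch affects the complexity of forward-backward splitting in Hilbert spaces. For nonconvex problems we prove a $1/\sqrt k$ bound on the gradient mapping whose constant is asymptotically exact in $m$. For convex problems we obtain an $O(m^\beta/k)$ bound in terms of the initial data alone, where $\beta<2$ is explicit. Under quadratic growth with condition number $\kappa$, the known complexity $O(m\kappa\log(1/\varepsilon))$ improves to $O((\kappa+\min\{m^\beta,m\kappa\})\log(1/\varepsilon))$. Lower bounds, attained with Barzilai–Borwein step-sizes, show that no single exponent below $2$ works for all parameters. We also treat unbounded memory: a memory of size $O(k^\theta)$ guarantees convergence on convex problems if and only if $\theta\le1/2$.

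## 1 Introduction

Let $H$ be a real Hilbert space. We consider

$$\min_{u\in H}\ \Psi(u):=\mathcal F(u)+\mathcal R(u),\tag{O}$$

where $\mathcal F$ is smooth and possibly nonconvex, and $\mathcal R$ is convex and possibly nonsmooth. Forward-backward splitting (FBS) for (O) is the iteration

$$u_{k+1}=\operatorname{Prox}_{\frac1{\alpha_k}\mathcal R}\Big(u_k-\frac1{\alpha_k}\nabla\mathcal F(u_k)\Big).$$

A popular way to select $\alpha_k$, used by Wright, Nowak and Figueiredo [16], starts from a Barzilai–Borwein (BB) value [2] and applies the linesearch of Grippo, Lampariello and Lucidi [7]. A step is accepted if it improves sufficiently on the largest of the last $m+1$ objective values. A longer memory lets more BB steps pass. This paper asks what it costs in the worst case.

Azmi and Bernreuther [1] analyzed this method in Hilbert spaces. When $\nabla\mathcal F$ is $L$-Lipschitz, their main estimate [1, Theorem 1] for the gradient mapping is

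$$\min_{0\le i\le k}\|\mathcal G_{\alpha_{\inf}}(u_i)\|\le C_G^{\,m}\sqrt{\frac{(m+1)\,\overline\alpha\,(\Psi(u_0)-\Psi(u_k))}{\delta k}},\tag{1}$$

where $C_G>3$ and the other symbols are defined in Section 2. Bounds of order $1/\sqrt k$ for smooth problems appear in [4, 6]. The exponential factor in (1) is avoidable, as the single-block case of Lu and Xiao [12, Theorem 2.8] shows. There, too, the iteration count is multiplied by $m+1$.

For convex problems with bounded level sets, Hager, Phan and Zhang [8] proved an $O(1/k)$ rate. Its constant is proportional to the memory times the squared diameter of the level set. In [1, Theorem 3] the level sets may be unbounded, and the distance of the iterates to the solutions is controlled through an estimate containing $C_G^{4m+2}$. Under quadratic growth with condition number $\kappa$, both [8, Theorem 4.1] and [1, Theorem 4] obtain one contraction per memory length. This gives a complexity of order $m\kappa\log(1/\varepsilon)$.

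Other recent work weakens the smoothness assumptions [10], replaces the maximum by an average [5], or uses the Kurdyka–Łojasiewicz property [11, 13]. To our knowledge, the true dependence of the above estimates on the memory has not been determined.

### Contribution

In the orders below, $L$ and the linesearch parameters other than the memory are fixed.

(i) In the nonconvex case we replace the factor $C_G^{2m}(m+1)\overline\alpha$ in the square of (1) by $\max\{\overline\alpha,(m+3)L/2\}$. For $m\ge1$ it cannot be replaced by anything smaller than $(m+1)L/2$.

(ii) In the convex case we bound the objective error by
$$O\Big(\frac{\operatorname{dist}^2(u_0,S_*)+(m+1)^\beta(\Psi(u_0)-\Psi^*)}{k}\Big)$$
with an explicit $\beta<2$. For bounded level sets we obtain a bound whose leading term does not depend on $m$.

(iii) Under quadratic growth we prove the complexity $O((\kappa+\min\{m^\beta,m\kappa\})\log(1/\varepsilon))$. In particular, a memory of size up to $\sqrt\kappa$ does not change the order of the monotone bound.

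(iv) On convex problems the iterates converge weakly even if the memory grows like $\sqrt k$.

(v) The exponent $\beta$ depends on the parameters, and we show that no exponent below $2$ is valid for all of them. We also show that (iv) fails for memory of size $k^\theta$ with any $\theta>1/2$. These lower bounds hold for every BB rule considered in [1].

Results (ii)–(iv) rest on Lemma 3. It says that, for a convex objective, one iterate far below the reference value forces the reference value itself to drop. Its proof uses a moving comparison point, an idea from the last-iterate analysis of subgradient methods by Shamir and Zhang [14] and Zamani and Glineur [17]. Our examples raise the objective by activating new coordinates, as do those of Harvey et al. [9]. They are made smooth by convex interpolation in the manner of Taylor, Hendrickx and Glineur [15].

### Outline of the paper

Section 2 states the assumptions and the algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds. Two lemmas needed for the examples are proved in Appendix A.

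### Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $H$, and $\Pi_S$ for the projection onto a nonempty closed convex set $S$. The set of minimizers of $\Psi$ is $S_*$, and $\Psi^*:=\inf\Psi$. Theorem numbers for [1] refer to the 2023 preprint.

## 2 Problem formulation and algorithm

**Assumption 1.** For problem (O):

- **A1:** $\mathcal R:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- **A2:** $\mathcal F:H\to\mathbb R$ is Fréchet differentiable.
- **A3:** $\nabla\mathcal F$ is Lipschitz continuous on $\operatorname{dom}\mathcal R$ with constant $L>0$.

For $\alpha>0$, the prox-grad operator and the gradient mapping are

$$\mathcal T_\alpha(u):=\operatorname{Prox}_{\frac1\alpha\mathcal R}\big(u-\tfrac1\alpha\nabla\mathcal F(u)\big),\qquad\mathcal G_\alpha(u):=\alpha(u-\mathcal T_\alpha(u)).$$

A *memory* is a sequence of integers with $m_0=0$ and $0\le m_{k+1}\le m_k+1$. The *standard memory of length $m$*, used in [1], is $m_k=\min\{k,m\}$. The reference value is

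$$M_k:=\max_{k-m_k\le j\le k}\Psi(u_j).$$

**Algorithm 1.** Choose $\delta\in(0,1)$, $\eta>1$, $0<\alpha_{\inf}<\alpha_{\sup}$, a memory, and $u_0\in\operatorname{dom}\mathcal R$. For $k=0,1,\dots$:

1. Select a trial value $\alpha_{\mathrm{int},k}\in[\alpha_{\inf},\alpha_{\sup}]$.
2. Let $\alpha_k$ be the first of the numbers $\alpha=\eta^i\alpha_{\mathrm{int},k}$, $i=0,1,\dots$, for which
$$\Psi(\mathcal T_\alpha(u_k))\le M_k-\frac\delta\alpha\|\mathcal G_\alpha(u_k)\|^2.\tag{2}$$
3. Set $u_{k+1}=\mathcal T_{\alpha_k}(u_k)$.

We omit a stopping test, since the sequence stays constant once it reaches a stationary point.

Our upper bounds allow arbitrary trial values. Under a *BB rule*, the trial value for $k\ge1$ is the projection onto $[\alpha_{\inf},\alpha_{\sup}]$ of $(s,y)/\|s\|^2$ or of $\|y\|^2/(s,y)$. Here $s=u_k-u_{k-1}$, and $y$ is one of

$$y^a=\nabla\mathcal F(u_k)-\nabla\mathcal F(u_{k-1}),\qquad y^b=\mathcal G_{\alpha_{k-1}}(u_k)-\mathcal G_{\alpha_{k-1}}(u_{k-1}).$$

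The choice may change with $k$, so all six rules of [1] are included.

We abbreviate

$$G_k:=\mathcal G_{\alpha_k}(u_k),\qquad\Delta_k:=M_k-\Psi(u_{k+1}),\qquad\overline\alpha:=\max\Big\{\frac{\eta L}{2(1-\delta)},\alpha_{\sup}\Big\}.$$

For the accepted step, (2) reads

$$\|G_k\|^2\le\alpha_k\Delta_k/\delta.\tag{3}$$

## 3 Convergence and complexity analysis

Throughout this section, $\{u_k\}_k$ is generated by Algorithm 1.

### 3.1 General case

The first lemma is standard; compare [1, Lemmas 2–4].

**Lemma 1.** *Under Assumption 1 the following hold.*

*(i) For $u\in\operatorname{dom}\mathcal R$ and $\alpha>0$,*
$$\Psi(\mathcal T_\alpha(u))\le\Psi(u)-\frac1\alpha\Big(1-\frac L{2\alpha}\Big)\|\mathcal G_\alpha(u)\|^2.$$

*(ii) The linesearch terminates, and $\alpha_{\inf}\le\alpha_k\le\overline\alpha$.*

*(iii) The sequence $\{M_k\}_k$ is nonincreasing, and $\Psi(u_i)\le M_k$ for $i\ge k$.*

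*Proof.* Put $u^+=\mathcal T_\alpha(u)$ and $G=\mathcal G_\alpha(u)$, so that $G-\nabla\mathcal F(u)\in\partial\mathcal R(u^+)$. Add the corresponding subgradient inequality to the descent inequality
$$\mathcal F(u^+)\le\mathcal F(u)+(\nabla\mathcal F(u),u^+-u)+\tfrac L2\|u^+-u\|^2.$$
For every $z\in\operatorname{dom}\mathcal R$ this gives

$$\Psi(u^+)\le\mathcal F(u)+(\nabla\mathcal F(u),z-u)+\mathcal R(z)+(G,u^+-z)+\frac L{2\alpha^2}\|G\|^2.\tag{4}$$

Taking $z=u$ proves (i). By (i), test (2) holds whenever $\alpha\ge L/(2(1-\delta))$, which proves (ii). Finally, $\Psi(u_{k+1})\le M_k$ and $k-m_k$ is nondecreasing, which proves (iii). ∎

The usual complexity argument records one decrease per $m+1$ iterations. We use the linesearch test only for long steps, and Lemma 1(i) for the others.

**Theorem 1 (Worst-case complexity).** *Let Assumption 1 hold, let $m_k\le m$ for all $k$, and put*
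$$\Gamma:=\max\Big\{\overline\alpha,\frac{(m+3)L}2\Big\}.$$

*(i) For every $k\ge1$,*
$$\min_{0\le i<k}\|G_i\|\le\sqrt{\frac{\Gamma\,(\Psi(u_0)-\Psi(u_k))}{\delta k}}.\tag{5}$$

*(ii) If $\Psi^*>-\infty$ and $\varepsilon>0$, the first index with $\|G_k\|\le\varepsilon$ is at most $\Gamma(\Psi(u_0)-\Psi^*)/(\delta\varepsilon^2)$. Each iteration tests at most $1+\log_\eta(\overline\alpha/\alpha_{\inf})$ points.*

*Proof.* (i) Put $c:=(\delta/\Gamma)\min_{i<k}\|G_i\|^2$. We show by induction that $\Psi(u_j)\le\Psi(u_0)-jc$ for $0\le j\le k$. Assume this up to some $j<k$.

If $(m+1)\alpha_j\le\Gamma$, then (2) yields
$$\Psi(u_{j+1})\le M_j-(m+1)c\le\Psi(u_0)-(j-m)c-(m+1)c=\Psi(u_0)-(j+1)c.$$

Otherwise $m\ge1$ and $1/\alpha_j\in[1/\Gamma,(m+1)/\Gamma]$. Consider the concave function $\chi(t)=t(1-Lt/2)$. Since $\Gamma\ge L/(2(1-\delta))$ and $\Gamma\ge(m+3)L/2$,
$$\chi\Big(\frac1\Gamma\Big)\ge\frac\delta\Gamma,\qquad\chi\Big(\frac{m+1}\Gamma\Big)\ge\frac{2(m+1)}{(m+3)\Gamma}\ge\frac\delta\Gamma.$$
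Hence $\chi(1/\alpha_j)\ge\delta/\Gamma$, and Lemma 1(i) gives $\Psi(u_{j+1})\le\Psi(u_j)-c$. This completes the induction. The case $j=k$ is (5).

(ii) This follows from (i) and Lemma 1(ii). ∎

**Remark 1.** The norm $\|\mathcal G_\alpha(u)\|$ is nondecreasing in $\alpha$ [1, Lemma 1], so (5) strengthens (1). If $m+3\le\eta/(1-\delta)$, then $\Gamma=\overline\alpha$, and the bound is the same as for $m=0$. This covers both parameter choices $(\eta,\delta,m)=(8,0.9,8)$ and $(4,0.8,4)$ in the experiments of [1].

### 3.2 Convex case

**Assumption 2.** Assumption 1 holds, $\mathcal F$ is convex, and $S_*\ne\emptyset$.

Put $E_k:=M_k-\Psi^*$. This sequence is nonincreasing, and it dominates both $\Psi(u_k)-\Psi^*$ and $\Delta_k$. Also $E_0=\Psi(u_0)-\Psi^*$. The following constants do not depend on the memory:

$$a:=1+\frac L{2\delta\alpha_{\inf}},\qquad\beta:=\frac{2\log(1+a)}{\log(2+a)}\in(1,2),\qquad C_*:=\frac{3a^3\overline\alpha}{\alpha_{\inf}}.$$

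**Lemma 2.** *Let Assumption 2 hold. For $k\ge0$, $M\ge M_k$ and $z\in\operatorname{dom}\mathcal R$,*

$$M-\Psi(z)\le a\big(M-\Psi(u_{k+1})\big)+(G_k,u_{k+1}-z),\tag{6}$$

$$\frac12\|u_{k+1}-z\|^2+\frac{M-\Psi(z)}{\alpha_k}\le\frac12\|u_k-z\|^2+\frac a{\alpha_k}\big(M-\Psi(u_{k+1})\big).\tag{7}$$

*In particular, for $z\in S_*$ and $l>k$,*

$$\frac12\|u_l-z\|^2+\frac1{\overline\alpha}\sum_{j=k}^{l-1}E_j\le\frac12\|u_k-z\|^2+\frac a{\alpha_{\inf}}\sum_{j=k}^{l-1}\Delta_j.\tag{8}$$

*Proof.* Apply (4) with $u=u_k$ and $\alpha=\alpha_k$. By convexity, the first three terms on its right sum to at most $\Psi(z)$. By (3), the last term is at most $(a-1)(M-\Psi(u_{k+1}))$. Rearranging gives (6). Inequality (7) then follows from
$$(u_k-u_{k+1},u_{k+1}-z)\le\tfrac12\|u_k-z\|^2-\tfrac12\|u_{k+1}-z\|^2.$$
For (8), use (7) at step $j$ with $M=M_j$ and sum over $j$. ∎

To use (8) we must control every $\Delta_j$, whereas telescoping (2) controls only one index per memory length. The next lemma closes this gap.

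**Lemma 3.** *Let Assumption 2 hold, and let $j,m\ge0$ be integers with $m_{j+m+1}\le m$. Then*
$$\Delta_j\le3a^2(m+1)^{\beta-1}\,(M_j-M_{j+m+1}).\tag{9}$$

*Proof.* Put $D(z):=M_j-\Psi(z)$ and $D_i:=D(u_i)$. The function $D$ is concave, $D_i\ge0$ for $i\ge j$, and $D_{j+1}=\Delta_j$.

Let $k$ be the first index at which $\Psi(u_i)$ attains its maximum over $j+1\le i\le j+m+1$. Then $D_k\le M_j-M_{j+m+1}$. It therefore suffices to prove
$$D_{j+1}\le3a^2(k-j)^{\beta-1}D_k.$$

This is clear if $k=j+1$. Otherwise $\Psi(u_k)>\Psi(u_{k-1})$, so $\alpha_{k-1}<L/2$ by Lemma 1(i). Then (3) gives
$$\|G_{k-1}\|^2\le\frac L{2\delta}D_k\le a\,\alpha_{\inf}D_k.\tag{10}$$

For $i=k,k-1,\dots,j+1$ we construct numbers $\sigma_i\ge1/\alpha_{\inf}$ and $B_i\ge0$ such that

$$\sigma_iD(z)\le\tfrac12\|u_i-z\|^2+B_i\qquad\text{for all }z\in\operatorname{dom}\mathcal R.\tag{11}$$

Take $\sigma_k:=1/\alpha_{\inf}$. By (6) at step $k-1$ with $M=M_j$, and Young's inequality,
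$$\sigma_kD(z)\le a\sigma_kD_k+\tfrac12\sigma_k^2\|G_{k-1}\|^2+\tfrac12\|u_k-z\|^2.$$
In view of (10), inequality (11) holds for $i=k$ with $B_k:=\frac32a\sigma_kD_k$.

Suppose (11) holds for some $i\ge j+2$. Put $t:=1/\alpha_{i-1}$ and $\lambda:=\sigma_i/(\sigma_i+at)$. Apply (11) at the point $(1-\lambda)u_i+\lambda z$, use the concavity of $D$, and divide by $\lambda^2$. The result is
$$\frac{at}\lambda D_i+(\sigma_i+at)D(z)\le\frac12\|u_i-z\|^2+\frac{B_i}{\lambda^2}.$$
On the other hand, (7) at step $i-1$ with $M=M_j$ reads
$$\tfrac12\|u_i-z\|^2+tD(z)\le\tfrac12\|u_{i-1}-z\|^2+atD_i.$$
Add the two inequalities. Since $D_i\ge0$ and $\lambda\le1$, the terms in $D_i$ may be dropped. We obtain (11) for $i-1$ with
$$\sigma_{i-1}:=\sigma_i+(a+1)t,\qquad B_{i-1}:=(1+at/\sigma_i)^2B_i.$$

For $x\in[0,1]$ we have $1+ax\le(1+(a+1)x)^{\beta/2}$, because the right side is concave and equality holds at both endpoints. Taking $x=t/\sigma_i$ gives $B_{i-1}\le(\sigma_{i-1}/\sigma_i)^\beta B_i$. Now (11) with $i=j+1$ and $z=u_{j+1}$ yields
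$$D_{j+1}\le\frac{B_{j+1}}{\sigma_{j+1}}\le\frac32a\Big(\frac{\sigma_{j+1}}{\sigma_k}\Big)^{\beta-1}D_k.$$
Finally, $\sigma_{j+1}/\sigma_k\le1+(a+1)(k-j-1)\le2a(k-j)$ and $0<\beta-1<1$. This proves the claim. ∎

We can now state the main estimate for convex problems.

**Theorem 2 (Complexity for the convex case).** *Let Assumption 2 hold, let $m_k\le m$ for all $k$, and put $\tau_0:=C_*(m+1)^\beta$.*

*(i) For every $k\ge0$,*
$$V_k:=\sum_{j\ge k}E_j\le\frac{\overline\alpha}2\operatorname{dist}^2(u_k,S_*)+\tau_0E_k.\tag{12}$$

*(ii) For every $k\ge0$,*
$$\Psi(u_k)-\Psi^*\le\frac{\frac{\overline\alpha}2\operatorname{dist}^2(u_0,S_*)+C_*(m+1)^\beta\,(\Psi(u_0)-\Psi^*)}{k+1}.\tag{13}$$

*(iii) If $\operatorname{dist}(u_j,S_*)\le\varrho$ for all $j$, then*
$$\Psi(u_k)-\Psi^*\le\frac{\overline\alpha\varrho^2+2\tau_0E_0\,e^{-k/(2\tau_0)}}{k+1}.$$

*Proof.* (i) Telescoping gives
$$\sum_{j\ge k}(M_j-M_{j+m+1})\le\sum_{j=k}^{k+m}E_j\le(m+1)E_k.\tag{14}$$
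By Lemma 3, therefore, $\sum_{j\ge k}\Delta_j\le3a^2(m+1)^\beta E_k$. Insert this into (8) with $z=\Pi_{S_*}u_k$ and let $l\to\infty$.

(ii) Combine (12) at index $0$ with $(k+1)E_k\le V_0$.

(iii) Put $B=\overline\alpha\varrho^2/2$. Since $E_j=V_j-V_{j+1}$, inequality (12) gives
$$V_{j+1}-B\le(1-1/\tau_0)(V_j-B),\qquad V_0-B\le\tau_0E_0.$$
Hence $V_j\le B+\tau_0E_0e^{-j/\tau_0}$. For $j=\lceil k/2\rceil$ we have $\frac{k+1}2E_k\le V_j$, and the claim follows. ∎

In (iii) one may take $\varrho$ to be the diameter of the initial level set, if it is finite. The leading term is then independent of the memory, in contrast to [8, Theorem 3.2].

Since the dependence on $m$ in Lemma 3 is polynomial, the memory need not be bounded.

**Theorem 3 (Unbounded memory).** *Let Assumption 2 hold and suppose $m_k=o(k^{1/\beta})$. This holds in particular if $m_k=O(\sqrt k)$. Then:*

*(i) $\sum_kE_k<\infty$, $\ \sum_k\|G_k\|^2<\infty$, and $\Psi(u_k)-\Psi^*=o(1/k)$.*

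*(ii) $\{u_k\}_k$ converges weakly to a point of $S_*$.*

*Proof.* (i) For an even integer $J$ put $\mu_J:=\max_{i\le3J}m_i$. Then $(\mu_J+1)^\beta=o(J)$. For large $J$ we have $\mu_J+1\le J$, so Lemma 3 applies with $m=\mu_J$ to every $j$ with $J\le j<2J$. Together with (14), which holds for any memory, this gives
$$\sum_{j=J}^{2J-1}\Delta_j\le3a^2(\mu_J+1)^\beta E_J\le\frac{6a^2(\mu_J+1)^\beta}J\sum_{j=J/2}^{J-1}E_j.$$
The coefficient on the right tends to zero. Summing over powers of two, we find a constant $C$ such that, for all $r$,
$$\sum_{j<2^r}\Delta_j\le C+\frac{\alpha_{\inf}}{2a\overline\alpha}\sum_{j<2^r}E_j.$$
Insert this into (8) with $k=0$ and $l=2^r$. The last sum is absorbed by the left side, so $\sum_jE_j<\infty$. By (3) and $\Delta_j\le E_j$, also $\sum_j\|G_j\|^2<\infty$. Since $\{E_k\}_k$ is nonincreasing and summable, $kE_k\to0$.

(ii) By (8) and $\sum_j\Delta_j<\infty$, the sequence $\|u_k-z\|$ converges for each $z\in S_*$. By (i) and weak lower semicontinuity, every weak sequential cluster point lies in $S_*$. These two properties imply weak convergence to a point of $S_*$, by Opial's lemma [3]. ∎

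### 3.3 Convergence under quadratic growth conditions

We now assume, as in [1, Theorem 4], that there are $\gamma>0$ and $\omega\in(0,\infty]$ with

$$\Psi(u)-\Psi^*\ge\gamma\operatorname{dist}^2(u,S_*)\qquad\text{whenever }\Psi(u)<\Psi^*+\omega.\tag{15}$$

Put $\kappa:=\overline\alpha/\gamma$.

**Theorem 4.** *Let Assumption 2 and (15) hold, and let $m_k\le m$ for all $k$. Define*
$$\tau:=\min\Big\{\frac\kappa2+C_*(m+1)^\beta,\ \ (m+1)\Big(2a+\frac\kappa\delta\Big)\Big\}.$$
*Let $k_\omega$ be the first index with $E_{k_\omega}<\omega$. Then $k_\omega\le V_0/\omega$, where $V_0$ is bounded by (12). There is $u^*\in S_*$ such that, for all $k\ge k_\omega$,*

$$\Psi(u_k)-\Psi^*\le E_k\le e^{\,1-(k-k_\omega)/\tau}E_{k_\omega},\qquad\|u_k-u^*\|^2\le4\Big(\frac1\gamma+\frac{a\tau}{\alpha_{\inf}}\Big)E_k.\tag{16}$$

*Proof.* The bound on $k_\omega$ holds because $E_j\ge\omega$ for $j<k_\omega$. Let $k\ge k_\omega$. We first prove
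$$V_k\le\tau E_k.\tag{17}$$

By (15), $\operatorname{dist}^2(u_i,S_*)\le E_k/\gamma$ for all $i\ge k$. Thus (12) gives (17) with the first expression in the definition of $\tau$.

The second expression corresponds to the blockwise contraction of [1, 8]. Use (6) with $M=M_k$ and $z=\Pi_{S_*}u_{k+1}$, together with (3):
$$E_k\le a\Delta_k+\sqrt{\kappa\Delta_kE_k/\delta}\le\Big(a+\frac\kappa{2\delta}\Big)\Delta_k+\frac12E_k.$$
With $b:=2a+\kappa/\delta$, this gives $\Psi(u_{k+1})-\Psi^*=E_k-\Delta_k\le(1-1/b)E_k$. Applying this at $k,\dots,k+m$ shows $E_{k+m+1}\le(1-1/b)E_k$. Hence $V_k\le(m+1)bE_k$, and (17) is proved.

By (17), $V_{k+1}\le(1-1/\tau)V_k$. The first estimate in (16) is trivial if $k-k_\omega\le\tau$. Otherwise put $j=k-\lfloor\tau\rfloor$. Then
$$\tau E_k\le V_j\le e^{-(j-k_\omega)/\tau}\,\tau E_{k_\omega}\le e^{\,1-(k-k_\omega)/\tau}\,\tau E_{k_\omega}.$$

Let $u^*$ be the weak limit given by Theorem 3, and put $z=\Pi_{S_*}u_k$. Letting $l\to\infty$ in (8) and using $\Delta_j\le E_j$ gives
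$$\|u^*-z\|^2\le\|u_k-z\|^2+\frac{2a}{\alpha_{\inf}}V_k.$$
The second estimate in (16) now follows from $\|u_k-u^*\|^2\le2\|u_k-z\|^2+2\|u^*-z\|^2$, (15) and (17). ∎

**Remark 2.** For $m,\kappa\ge1$ and fixed remaining parameters, $\tau=O(\kappa+\min\{m^\beta,m\kappa\})$. For every fixed $m$, we have $\tau/\kappa\to1/2$ as $\gamma\to0$. We have not optimized $C_*$, which grows polynomially in $\overline\alpha/\alpha_{\inf}$ and $1/\delta$. With very wide safeguards, the second expression in $\tau$ can be the smaller one.

## 4 Lower bounds

In this section $\delta\in(0,1)$ and $\eta>1$ are arbitrary. We fix
$$\alpha_{\inf}=\tfrac12,\qquad\alpha_{\sup}=\alpha_{\mathrm{int},0}=1,$$
and let the later trial values be given by any BB rule. Suppose that at some step
$$(s,y^a)\ge\|s\|^2>0\quad\text{and}\quad(s,y^b)\ge\|s\|^2.\tag{18}$$
By the Cauchy–Schwarz inequality, all four BB quotients are then at least $1$. So the trial value at that step equals $1$.

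### 4.1 The constant in the general case

**Proposition 1.** *Let $m,k\ge1$. There is a problem in $\mathbb R^3$ satisfying Assumption 2 with $L=2$ for which Algorithm 1, with the standard memory of length $m$, gives*
$$\min_{0\le i<k}\|G_i\|^2\ge\frac{(m+1)L}2\cdot\frac{\Psi(u_0)-\Psi^*}{\delta k+3(m+1)}.$$

Letting $k\to\infty$ shows that $\Gamma$ in Theorem 1 cannot be replaced by a number below $(m+1)L/2$.

*Proof.* Put $\sigma=\sqrt{\delta/(m+1)}$, $x_0=\frac12\sqrt{1-\sigma^2}$ and $z_0=\sqrt{1-2\sigma^2}$. Let $\zeta(v)=v^2/2$ for $|v|\le\sigma$, and $\zeta(v)=\sigma|v|-\sigma^2/2$ otherwise. Define
$$\mathcal F(x,v,z)=x^2+\zeta(v),\qquad\mathcal R(x,v,z)=2|z|/z_0,\qquad u_0=(x_0,(k+1)\sigma,z_0).$$

Steps with $\alpha_i=1$ produce $u_i=((-1)^ix_0,(k+1-i)\sigma,0)$ for $1\le i\le k$. They satisfy $\|G_0\|^2=2-2\sigma^2\ge1$ and $\|G_i\|=1$ for $1\le i\le k$. Moreover,
$$(s,y^a)=2-2\sigma^2\ge\|s\|^2,\qquad(s,y^b)=\|s\|^2+1-2\sigma^2.$$
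So (18) holds and the trial values equal $1$.

These steps are accepted for $i<k$. If $i\le m$, then $M_i-\Psi(u_{i+1})\ge\Psi(u_0)-\Psi(u_{i+1})\ge2$. If $i>m$, then $M_i-\Psi(u_{i+1})\ge(m+1)\sigma^2=\delta$.

Finally, $\Psi^*=0$ and $\Psi(u_0)\le k\sigma^2+3$. The right side of the claimed inequality is therefore at most $1$. ∎

### 4.2 The exponents in the convex case

The examples run through cycles. In each cycle the objective starts far below the reference value and then climbs back almost to it. The first lemma describes one such climb.

Fix an integer $Q\ge100$ and put $p:=1-\log_Q3$.

**Lemma 4.** *Let $n=Q^N$ with an integer $N\ge1$, and let $W:=2n^{-p}$. There are vectors $x(i)\in\mathbb R^{N+1}$ and numbers $\phi(i)\in[0,1]$, $i\in\mathbb N_0$, with the following properties, where $g(i):=x(i)-x(i+1)$.*

*(i) $x(i)=0$ and $\phi(i)=0$ for $i=0$ and for $i\ge2n$. Moreover, $\phi(i)\le i/n$ for $i\le n$, and $\max_i\phi(i)=1$.*

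*(ii) $\|g(i)\|^2\le W$, $\ |\phi(i+1)-\phi(i)|\le W$, and $\|x(i)\|^2\le n$.*

*(iii) $(g(i),x(j))\le\phi(j)$ for all $i,j$, and $(g(i),x(i))\ge\phi(i)-2Q(1-\phi(i))$.*

*Proof.* See Appendix A.1. ∎

Choose powers $Q\le n_0\le n_1\le\cdots$ of $Q$ and integers $P_r\ge2n_r$. Let $x^{(r)}$, $\phi_r$, $W_r$ be given by Lemma 4 for $n=n_r$. Note that $W_r\le6/Q\le1/14$. Define
$$k_{-1}=k_0=0,\qquad k_{r+1}=k_r+P_r,\qquad A_{-1}=1,\qquad A_r=\frac{A_{r-1}}{1+14W_r}\qquad(r\ge0).$$
Thus $A_{r-1}/2\le A_r<A_{r-1}$. *Cycle $r$* consists of the indices $k_r\le k<k_{r+1}$.

Let $H$ be the orthogonal sum of one Euclidean space for each cycle, containing the vectors $x^{(r)}(i)$, and two copies of $\ell^2$ with orthonormal bases $\{e_k\}$ and $\{e_k'\}$. Fix $\xi\in\{0,1\}$. For $k=k_r+i$ in cycle $r$, put

$$x_k=\sqrt{A_r}\,x^{(r)}(i),\qquad f_k=A_r\phi_r(i),\qquad c_k=\sqrt{A_r\Big(\frac{1-\phi_r(i)}5+2W_r\Big)}.$$

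The intended iterates and objective values are

$$\hat u_k=x_k+c_ke_k+\xi\sum_{j<k}c_je_j',\qquad\psi_0=1+\tfrac12c_0^2,\qquad\psi_k=f_k+\tfrac12c_k^2\quad(k\ge1).$$

These definitions give $\psi_0\le5/4$ and, for $k$ in cycle $r$,

$$c_k^2\le\frac{A_r}2,\qquad\frac{A_r}{10}\le\psi_k\le3A_r,\qquad\|\hat u_k\|^2\le2n_rA_r+\xi\sum_{j<k}c_j^2.\tag{19}$$

Let $\mathcal R$ be the indicator function of the box
$$U:=\{u\in H:\ 0\le(u,e_j)\le c_j\text{ for all }j\}.$$

**Lemma 5.** *Let $I=\mathbb N_0$ or $I=\{0,\dots,\bar k\}$. Let $\gamma\in[0,1]$ satisfy $4\gamma\|\hat u_k\|^2\le\psi_k$ for all $k\in I$. Suppose the memory satisfies*
$$k-m_k\le k_{r-1}\qquad\text{for every }r\ge0\text{ and every }k\text{ in cycle }r.\tag{20}$$
*Then there is a convex function $\mathcal F$ with the following properties.*

*(i) $\nabla\mathcal F$ is Lipschitz on $H$ with constant $L=8(10Q+1)^2$. Moreover, $\mathcal F(0)=0$ and $\mathcal F(u)\ge\gamma\|u\|^2$ for all $u$.*

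*(ii) Algorithm 1, started at $\hat u_0$, gives $u_k=\hat u_k$, $\Psi(u_k)=\psi_k$ and $\alpha_k=1$ for all $k\in I$.*

*Proof.* See Appendix A.2. ∎

**Theorem 5.** *For every $p\in(0,1)$ there are constants $L$ and $C$, depending only on $p$ and $\delta$, such that the following hold. Each problem below satisfies Assumption 2 with Lipschitz constant $L$. In (i) and (ii), the standard memory of length $m$ is used.*

*(i) For all $m\ge C$ and $0<\varepsilon\le10^{-5}$, there is a problem with $\operatorname{dist}(u_0,S_*)\le1$ and $\Psi(u_0)-\Psi^*\le2$ such that*
$$\Psi(u_k)-\Psi^*>\varepsilon\qquad\text{for all }k\le\frac{m^{1+p}}{C\varepsilon}.$$

*(ii) For all $m\ge C$ and $0<\gamma\le1/C$, there is a problem satisfying (15) with $\omega=\infty$ such that, for all $k$,*
$$\Psi(u_k)-\Psi^*\ge\frac1{25}\exp\Big(-\frac{Ck}{m\min\{m,1/\gamma\}^p}\Big)\,(\Psi(u_0)-\Psi^*)>0.$$

*(iii) For every $\theta\in(\frac1{1+p},1)$, there are a problem and a memory with $m_k=O(k^\theta)$ such that*
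$$\inf_k\Psi(u_k)>\Psi^*,\qquad\limsup_{k\to\infty}\|G_k\|>0,\qquad\|u_k\|\to\infty.$$

*Proof.* The statements become stronger as $p$ increases, so we may assume $p=1-\log_Q3$ for an integer $Q\ge100$. All problems come from Lemma 5, so $\Psi^*=0$ and $0\in S_*$.

In (i) and (ii) we take $P_r=P:=\lceil m/2\rceil$ and a constant $n_r=n\le m/4$, and we write $W=2n^{-p}$. Since $2P-1\le m$, the standard memory satisfies (20).

(i) Let $m\ge4Q$, let $n$ be the largest power of $Q$ not exceeding $m/4$, and take $\xi=1$. Let $\bar r$ be the last index with $A_{\bar r}>320\varepsilon$, and write $A=A_{\bar r}$. Then $A\le640\varepsilon\le1/40$, and so $\bar r\ge2$. Put
$$\bar k:=k_{\bar r},\qquad Z:=\Big(\sum_{j<\bar k}c_j^2\Big)^{1/2},\qquad\gamma:=\frac A{80Z^2}.$$

We first show that $Z$ is large. By Lemma 4(i),
$$\sum_{i<P}(1-\phi_r(i))\ge\frac n2+P-2n\ge\frac P4.$$
From $A_{r-1}-A_r=14WA_r$ we get
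$$\sum_{r=0}^{\bar r-1}A_r=\frac{1-A_{\bar r-1}}{14W}\ge\frac1{28W}\ge\frac12.$$
Consequently,
$$Z^2\ge\frac{Pn^p}{1120}\qquad\text{and}\qquad Z^2\ge\frac n{20}.\tag{21}$$

In particular, $\gamma\le1$. For $k\le\bar k$ in cycle $r$, (19) and (21) give
$$4\gamma\|\hat u_k\|^2\le2AA_r+\frac A{20}\le\frac{A_r}{10}\le\psi_k.$$
So Lemma 5 applies with $I=\{0,\dots,\bar k\}$. The initial data satisfy $\|u_0\|=c_0\le1$ and $\psi_0\le2$.

Now suppose $\Psi(u_k)\le\varepsilon$. Then $k>\bar k$ by (19). Also $\gamma\|u_k\|^2\le\varepsilon<\gamma Z^2/4$, whereas $\|u_{\bar k}\|\ge Z$. Thus $\|u_k-u_{\bar k}\|>Z/2$.

Since $m\le2P$, (19) gives $M_{\bar k}\le3A_{\bar r-2}\le12A$. Sum (7) over the steps $\bar k,\dots,k-1$ with $M=M_{\bar k}$ and $z=u_{\bar k}$. Whatever step-sizes are used after $\bar k$, we obtain
$$\frac{Z^2}4<\|u_k-u_{\bar k}\|^2\le4a\,kM_{\bar k}\le48a\,kA.$$
Together with (21), $P\ge m/2$, $n\ge m/(4Q)$ and $A\le640\varepsilon$, this proves (i).

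(ii) Assume $\min\{m,1/\gamma\}\ge80Q$ and take $\xi=0$. Let $n$ be the largest power of $Q$ not exceeding $\min\{m,1/\gamma\}/80$. By (19),
$$4\gamma\|\hat u_k\|^2\le8\gamma nA_r\le A_r/10\le\psi_k,$$
so Lemma 5 applies with $I=\mathbb N_0$. For $k$ in cycle $r$ we have $r\le k/P$, and hence
$$\psi_k\ge\frac{A_r}{10}\ge\frac1{20}e^{-14Wr}\ge\frac{\psi_0}{25}\exp\Big(-\frac{28k}{Pn^p}\Big).$$
Since $P\ge m/2$ and $n\ge\min\{m,1/\gamma\}/(80Q)$, this proves (ii).

(iii) Put $\rho=\theta/(1-\theta)$, so that $\rho p>1$. Let $n_r$ be the smallest power of $Q$ that is at least $(r+2)^\rho$. Take $P_r=2n_r$, $\xi=1$, $\gamma=0$ and $I=\mathbb N_0$.

For $k$ in cycle $r$, set $m_k:=k-k_{r-1}$. This is a memory, and it satisfies (20). We have $m_k\le2P_r\le4Q(r+2)^\rho$ and $k\ge k_r\ge r^{\rho+1}/(\rho+1)$. Therefore $m_k=O(k^{\rho/(\rho+1)})=O(k^\theta)$.

Since $\rho p>1$, the series $\sum_rW_r$ converges, so $A_r$ decreases to some $A_\infty>0$. By Lemma 5 and (19), $\Psi(u_k)\ge A_\infty/10$ for all $k$. Finally,
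$$\|G_{k_r}\|^2\ge c_{k_r}^2\ge A_\infty/5,\qquad\|u_k\|^2\ge\sum_{j<k}c_j^2\to\infty.\qquad∎$$

**Remark 3.** By Theorem 5(i), the exponent $\beta$ in (13) cannot be replaced by a fixed number below $2$. This remains true if the constants may depend arbitrarily on $L$ and on the linesearch parameters other than $m$.

The term $\kappa$ in Theorem 4 is also necessary. For $\mathcal F(u)=\gamma u^2$ on $\mathbb R$, with $\mathcal R=0$ and $\gamma<1/4$, every step satisfies $|u_{k+1}|\ge(1-4\gamma)|u_k|$. Together with Theorem 5(ii), this shows that the order $\kappa+m\min\{m,\kappa\}$ is optimal up to an arbitrarily small power of $\min\{m,\kappa\}$, among orders valid for all parameters.

Finally, Theorems 3 and 5(iii) show that the condition $m_k=O(k^\theta)$ guarantees convergence under Assumption 2 exactly when $\theta\le1/2$.

## Conclusion

For nonconvex problems, each additional unit of a long memory costs $L(\Psi(u_0)-\Psi^*)/(2\delta\varepsilon^2)$ iterations in the worst case, to leading order. For convex problems the memory enters through an additive term of order $m^\beta$ with $\beta<2$, and $2$ is the smallest exponent valid for all parameters. This improves the complexity under quadratic growth and identifies $1/2$ as the critical growth exponent for an unbounded memory. We have not determined the best exponent for an individual choice of $\delta$ and $L/\alpha_{\inf}$.

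## A Appendix

### A.1 Proof of Lemma 4

For $0\le l\le N$ put $T_l=Q^{N-l}$. Let $b_0=0$ and $b_{l+1}=b_l+T_l$. Define the tent functions
$$\Lambda_l(i):=\max\{0,\ T_l-|i-b_{l+1}|\}.$$
Tent $l$ rises on $[b_l,b_{l+1}]$ and falls on $[b_{l+1},b_{l+1}+T_l]$. Since $\sum_{l'>l}T_{l'}\le T_l$, it falls throughout $[b_{l+1},b_{N+1}]$. The numbers $b_l+2T_l$ are nonincreasing in $l$, so all tents vanish at $0$ and on $[2n,\infty)$. Put
$$\Phi:=\sum_{l=0}^N\frac{3^l+1}2T_l\ge n,\qquad w_l:=\frac{3^l}\Phi,$$
$$x(i):=\big(\sqrt{w_l}\,\Lambda_l(i)\big)_{l=0}^N,\qquad\phi(i):=\sum_{l=0}^Nw_l\Lambda_l(i).$$

(i) On $[b_l,b_{l+1}]$ the slope of $\phi$ is
$$w_l-\sum_{l'<l}w_{l'}=\frac{3^l+1}{2\Phi}\ge\frac{w_l}2.\tag{22}$$
Thus $\phi$ increases from $\phi(0)=0$ to $\phi(b_{N+1})=1$, with slope $1/\Phi\le1/n$ on $[0,n]$. After $b_{N+1}$ no tent rises. This proves (i) and $0\le\phi\le1$.

(ii) Each tent changes by at most $1$ per step, and
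$$\sum_lw_l\le\frac{3^{N+1}}{2n}=\frac32n^{-p}\le W.$$
This gives the first two bounds. The third follows from $\|x(i)\|^2\le n\phi(i)$.

(iii) We have
$$(g(i),x(j))=\sum_lw_l\big(\Lambda_l(i)-\Lambda_l(i+1)\big)\Lambda_l(j)\le\phi(j).$$
For $j=i$, equality holds unless $b_l<i<b_{l+1}$ for some $l$. In that case $l$ is unique, and $l<N$ because $T_N=1$. Then
$$(g(i),x(i))=\phi(i)-2w_l\Lambda_l(i)\ge\phi(i)-2w_lT_l.$$
By (22),
$$1-\phi(i)\ge\phi(b_{l+2})-\phi(b_{l+1})\ge\frac12w_{l+1}T_{l+1}=\frac3{2Q}w_lT_l.$$
The last two inequalities prove (iii). ∎

### A.2 Proof of Lemma 5

Put $K=10Q$, so that $L=8(K+1)^2$. Define
$$g_k:=x_k-x_{k+1},\qquad q_k:=c_ke_k-c_{k+1}e_{k+1},$$
$$d_k:=\hat u_k-\hat u_{k+1}=g_k+q_k-\xi c_ke_k',\qquad v_k:=d_k+Kq_k.$$
The vector $v_k$ will be the gradient of $\mathcal F$ at $\hat u_k$.

*Step 1: size estimates.* Let $k=k_r+i$ be in cycle $r$, and write $\phi^+=\phi_r(i+1)$. Then $g_k=\sqrt{A_r}\,(x^{(r)}(i)-x^{(r)}(i+1))$ and
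$$f_{k+1}=A_r\phi^+,\qquad c_{k+1}^2\le A_r\Big(\frac{1-\phi^+}5+2W_r\Big).$$
These relations also hold at the last index of a cycle, by Lemma 4(i) and because $A_r$ and $W_r$ are nonincreasing. Lemma 4(ii) now gives
$$\|g_k\|^2\le A_rW_r\le\tfrac12c_k^2,\qquad c_{k+1}^2\le\tfrac32c_k^2,\qquad c_k^2\le A_r\Big(\frac{1-\phi^+}5+3W_r\Big).$$
Since $\|q_k\|\le\|d_k\|$, it follows that
$$\|d_k\|^2\le4c_k^2,\qquad\|v_k\|^2\le(K+1)^2\|d_k\|^2\le\tfrac L2c_k^2.\tag{23}$$
It also follows that
$$\psi_{k+1}+\|d_k\|^2\le A_r\Big(\phi^++\frac92\Big(\frac{1-\phi^+}5+3W_r\Big)\Big)\le A_r(1+14W_r)=A_{r-1}.\tag{24}$$

*Step 2: scalar products.* We claim that
$$(v_k,\hat u_j)\le\psi_j-\tfrac12c_j^2\quad(j\ne k),\qquad(v_k,\hat u_k)\ge\psi_k+\tfrac12c_k^2.\tag{25}$$

For $j\ne k$, the two $\ell^2$ components contribute nonpositive amounts to $(v_k,\hat u_j)$. The remaining term $(g_k,x_j)$ is zero if $j$ and $k$ lie in different cycles, and is at most $f_j$ otherwise, by Lemma 4(iii). This proves the first inequality.

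For $k\ge1$, Lemma 4(iii) and $Kc_k^2\ge2QA_r(1-\phi_r(i))$ give
$$(v_k,\hat u_k)=(g_k,x_k)+(K+1)c_k^2\ge f_k+c_k^2.$$
For $k=0$ we have $(v_0,\hat u_0)=(K+1)c_0^2\ge1+c_0^2$, since $c_0^2\ge1/10$. This proves the second inequality.

*Step 3: the function $\mathcal F$.* Define
$$\ell_k(y):=\psi_k+(v_k,y-\hat u_k)+\frac{\|v_k\|^2}{2L},\qquad h(y):=\max\Big\{2\gamma\|y\|^2,\ \sup_{k\in I}\ell_k(y)\Big\}.$$
By (23) and (25), $\ell_k(0)\le0$ and the vectors $v_k$ are bounded. Hence $h$ is finite, convex and continuous, and $h(0)=0$. Let
$$\mathcal F(u):=\min_{y\in H}\Big\{h(y)+\frac L2\|u-y\|^2\Big\}$$
be its Moreau envelope. It is convex and has the $L$-Lipschitz gradient $\nabla\mathcal F(u)=L(u-y(u))$, where $y(u)$ is the unique minimizer [3, Chapter 12]. Clearly $\mathcal F(0)=0$. Since $L/2\ge2\gamma$, we also have $\mathcal F(u)\ge\gamma\|u\|^2$. This proves (i).

Fix $j\in I$ and put $y_j=\hat u_j-v_j/L$. For $k\ne j$, (23) and (25) give
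$$\begin{aligned}\ell_j(y_j)-\ell_k(y_j)&=\psi_j-\psi_k-(v_k,\hat u_j-\hat u_k)-\frac{\|v_j-v_k\|^2}{2L}\\&\ge\frac{c_j^2+c_k^2}2-\frac{\|v_j\|^2+\|v_k\|^2}L\ \ge\ 0.\end{aligned}$$
They also give $2(v_j,\hat u_j)\ge\|v_j\|^2/L$, so $\|y_j\|\le\|\hat u_j\|$. Therefore
$$\ell_j(y_j)=\psi_j-\frac{\|v_j\|^2}{2L}\ge\psi_j-\frac{c_j^2}4\ge\frac{\psi_j}2\ge2\gamma\|y_j\|^2.$$
Thus $h(y_j)=\ell_j(y_j)$, and hence $L(\hat u_j-y_j)=v_j\in\partial h(y_j)$. It follows that $y(\hat u_j)=y_j$, and so
$$\mathcal F(\hat u_j)=\psi_j,\qquad\nabla\mathcal F(\hat u_j)=v_j.$$

*Step 4: the iterates.* All points $\hat u_k$ lie in $U$. For $k\in I$,
$$\mathcal T_1(\hat u_k)=\Pi_U\big(\hat u_{k+1}-Kc_ke_k+Kc_{k+1}e_{k+1}\big)=\hat u_{k+1},$$
so $\mathcal G_1(\hat u_k)=d_k$.

Suppose that $k\in I$ and that the algorithm has produced $\hat u_0,\dots,\hat u_k$ with $\alpha_0=\dots=\alpha_{k-1}=1$. If $k=0$, the trial value is $1$ by assumption. If $k\ge1$, then $s=-d_{k-1}$ and
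$$(d_{k-1},d_k)=(g_{k-1},g_k)-c_k^2\le0.$$
Indeed, $(g_{k-1},g_k)$ is zero across cycles and is at most $A_rW_r$ within cycle $r$. Consequently,
$$(s,y^b)=\|d_{k-1}\|^2-(d_{k-1},d_k)\ge\|s\|^2,\qquad(s,y^a)=(s,y^b)+K\big(\|q_{k-1}\|^2+c_k^2\big).$$
So (18) holds, and the trial value is again $1$.

Let $k$ be in cycle $r$. If $r\ge1$, then by (20) the maximum defining $M_k$ includes the index of cycle $r-1$ at which $\phi_{r-1}=1$. If $r=0$, it includes the index $0$. In both cases $M_k\ge A_{r-1}$. By (24), the trial value passes test (2). Hence $\alpha_k=1$ and $u_{k+1}=\hat u_{k+1}$, and (ii) follows by induction. ∎
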